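# Fully Nonlinear Independent Subspace Analysis of Branching and Perforated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Independent Subspace Analysis when the mixing is an arbitrary continuous injective map and the sources have compact connected supports. For two or more non-atomic sources whose supports are locally connected, and either planar or topologically one-dimensional, we determine exactly when independence of the outputs forces separation. No support may contain a disc or be a circle, and at most one may contain a free arc. In every dimension $d\ge2$, a source whose support has arbitrarily small holes everywhere is extracted whatever the shape of the other supports. This statement has a stable version, and such sources are dense in total variation among sources with densities. For bi-Lipschitz mixtures of sources with loops around holes at all small scales, we give an algorithm that is polynomial in the sample size. From a sufficiently dense sample it finds the number of sources and recovers them with an error proportional to the sampling resolution.

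## 1 Introduction

Independent Subspace Analysis (ISA) seeks independent, possibly multidimensional sources behind an observed mixture [1]. If the mixture may be an arbitrary nonlinear map, independence generally fails to single out the sources [2]. The usual remedies are to restrict the mixing [3–7], or to supply auxiliary variables or further views [8, 9].

Szabó, Póczos, Szirtes and Lőrincz [10] took the first route. They considered linear mixing followed by coordinate-wise distortion (PNL-ISA), and gave a separability theorem for analytic distortions and $C^2$ densities that are constant somewhere. Their algorithm also separated self-similar sources generated by iterated function systems (IFS). Such sources typically have no density, so their theorem does not apply.

We show that for many sources of this kind the post nonlinear structure is not needed: the shape of the sources forces separation under every continuous injective mixing. All supports below are compact and connected.

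- **Theorem 1** is a necessary and sufficient condition for separability. It covers all non-atomic sources with locally connected supports that are planar or topologically one-dimensional.
- **Theorem 2** is a stable sufficient condition in any dimension. It gives exact separation for an $L^1$-dense set of densities on $\mathbb R^d$, $d\ge2$.
- **Theorem 3** is a polynomial-time algorithm for bi-Lipschitz mixing, densely sampled data, and supports with loops around holes at all small scales.

The closest result we know in source separation is [11], where density discontinuities identify a quantization of scalar factors under general diffeomorphisms. Factorization of the support has been used as a training criterion in [12].

The closest mathematical results are topological. Uniqueness of one-dimensional Cartesian factors was studied in [13, 14]. Homeomorphisms are known to act factor by factor on products of Menger-type curves [15–17], and on products of everywhere branching trees and buildings [18, 19]. These results compare two products of the same kind. In ISA the number, dimensions and shapes of the outputs are unknown, and the boundary cases depend on the probability measure as well. Lemma 1 adapts the method of [18, 19]. We also use the description of a product by a recombination operation [20], Eckmann's homological argument for means [21], and the comparison of Rips complexes at two scales [22].

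Section 2 defines the model and Section 3 determines its ambiguities. Section 4 presents the algorithm. Examples follow in Section 5, and Section 6 concludes.

## 2 The Nonlinear ISA Model

The observations are
$$\mathbf x(t)=\mathbf f[\mathbf s(t)],\qquad \mathbf s=[\mathbf s_1;\dots;\mathbf s_M]\in\mathbb R^D. \tag{1}$$
Source $\mathbf s_m\in\mathbb R^{d_m}$ has law $\mu_m$ and support $X_m$. We write $X=X_1\times\dots\times X_M$ and $\|p\|=\max_m|p_m|$. We assume the following.

1. The sources are independent.
2. Each $X_m$ is compact and connected, and has more than one point.
3. The map $\mathbf f:X\to\mathbb R^{D_x}$ is continuous and injective.

A *demixing* is a continuous injective map $\mathbf g=[\mathbf g_1;\dots;\mathbf g_N]$ on $\mathbf f(X)$ whose outputs $\mathbf e_k=\mathbf g_k(\mathbf x)$ are independent and nonconstant. Their number and dimensions are arbitrary.

A demixing *separates* if the sources can be partitioned into $N$ groups so that $\mathbf e_k$ is a continuous injective function of the $k$th group. Then $N\le M$. If $N=M$, the sources are recovered up to permutation and a homeomorphism of each support. We call $\mathbf s$ *separable* if every demixing separates. This property does not depend on $\mathbf f$.

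Let $Y_k$ be the support of $\mathbf e_k$. By independence, $h=\mathbf g\circ\mathbf f$ is a homeomorphism of $X$ onto $Y_1\times\dots\times Y_N$. To prove separation, it suffices to show that each source is a function of a single output. Indeed, $h^{-1}$ is then a product of $N$ maps, and each of them is bijective because $h^{-1}$ is.

## 3 Ambiguities of Nonlinear ISA

### 3.1 Planar Sources and Curves

A *curve* is a compact, connected, locally connected set of topological dimension one. A support is *solid* if $d_m\ge2$ and it has an interior point in $\mathbb R^{d_m}$. A *circle* is any set homeomorphic to $S^1$.

A *branch point* of a curve is the common endpoint of three otherwise disjoint arcs in it. A *free arc* is a relatively open subset homeomorphic to $(0,1)$. Let $B_m$ be the closure of the set of branch points of $X_m$. Define the *label* $\lambda_m(a)$ to be $a$ itself if $a\in B_m$, and otherwise the component of $X_m\setminus B_m$ that contains $a$.

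Besides invariance of domain, we use four known facts.

- **(F1)** [23] A planar set without interior has dimension at most one. A product of $n$ compact metric spaces of dimension at most one has dimension at most $n$. In a compact metric space of dimension at most $n$, every continuous map from a closed subset to $S^n$ extends to the whole space.
- **(F2)** [24] A locally connected metric continuum is arcwise connected, and each point has arbitrarily small neighbourhoods that are locally connected continua. If it has more than one point and no branch point, it is an arc or a circle.
- **(F3)** [25] For a path-connected space $Z$ with a base point, let $\tilde Z$ be the set of homotopy classes, with endpoints fixed, of paths from that point. A basic neighbourhood of a class consists of its prolongations inside an open set containing its endpoint. If $Z$ is a curve, then $\tilde Z$ is homeomorphic to an $\mathbb R$-tree.
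- **(F4)** [26] Let a finite Borel measure on a cube be non-atomic, positive on nonempty open sets, and zero on the boundary. Then a homeomorphism of the cube carries it to a multiple of Lebesgue measure.

By (F1), every locally connected support with $d_m\le2$ is a curve or is solid. By (F2), for a curve the set $X_m\setminus B_m$ is a one-dimensional manifold, possibly with boundary. It is empty exactly when $X_m$ has no free arc.

**Theorem 1 (Ambiguities under Arbitrary Continuous Mixing).** *In model (1), let $M\ge2$, let the laws $\mu_m$ be non-atomic, and let each support be a curve or solid.*

*(i) The source $\mathbf s$ is separable if and only if no support is solid, no support is a circle, and at most one support contains a free arc.*

*(ii) If all supports are curves, then for every demixing and every $m$ the label $\lambda_m(\mathbf s_m)$ is a function of a single output.*

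The proof uses two lemmas. An $\mathbb R$-tree is a metric space in which any two points are joined by a unique arc, and this arc is isometric to an interval. The *directions* at a point are the components of its complement. Two arcs that leave a point in the same direction share an initial segment. A point is an *end*, a *regular point* or a branch point if it has one, two or at least three directions, respectively. A *wall* in a product of trees is a set $\{p:p_i=v\}$, where $v$ is a branch point of the $i$th tree.

**Lemma 1.** *Let $T$ be a product of $n\ge2$ $\mathbb R$-trees, each with more than one point. Every homeomorphism $\varphi$ of $T$ maps walls onto walls.*

*Proof.* A *cell* is a subset of $T$ homeomorphic to the closed $n$-ball. Its interior and boundary are understood as those of the ball. We use the maximum metric on $T$.

*Step 1: near an interior point, a cell $A$ lies in a product of finite trees.* The projections $Z_i$ of $A$ are compact subtrees. Their product $Z$ is contractible and has dimension at most $n$.

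Choose finite subtrees $F_i$ that are $\varepsilon$-dense in $Z_i$, and put $F=\prod_iF_i$. Moving each coordinate to its nearest point of $F_i$ deforms $Z$ into $F$ and moves no point by more than $\varepsilon$. Let $C$ be the union of $F$ and the track of $\partial A$ under this deformation. Then $C$ is compact, and $\partial A$ is null-homotopic in $C$. The cell and this null-homotopy together define a map $S^n\to A\cup C$.

Suppose that $A\not\subset C$. Choose a small open ball $U$ in the interior of $A$ that misses $C$. Collapsing $(A\cup C)\setminus U$ to a point gives a map $A\cup C\to S^n$, and the composite $S^n\to S^n$ has degree $\pm1$. By (F1) the collapsing map extends to the contractible space $Z$, so the degree is zero, a contradiction.

Hence $A\subset C$, and all points of $A$ farther than $\varepsilon$ from $\partial A$ lie in $F$.

*Step 2: cells are locally unions of chambers.* A *chamber* at $p$ is the germ at $p$ of a product of arcs $I_1\times\dots\times I_n$. Here $I_i$ passes through $p_i$ if $p_i$ is regular, and starts at $p_i$ otherwise. A chamber is thus a choice of one direction in each non-regular coordinate. Two chambers that differ in $j$ coordinates meet in a germ of dimension $n-j$.

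Let $p$ be an interior point of a cell $A$. By Step 1, near $p$ the cell lies in a finite union of chambers. The manifold interior of each chamber is connected, and is open in this union. Its intersection with $A$ is relatively closed, and it is open by invariance of domain. So $A$ contains that interior or misses it.

The rest of the union has dimension less than $n$, so it is nowhere dense in $A$. Therefore the germ of $A$ is a finite union of chambers. Moreover, no $p_i$ is an end. Otherwise $A$ would be locally a half-space at some of its interior points.

*Step 3: $\varphi$ preserves chambers and their adjacency.* Call $p$ *inner* if none of its coordinates is an end. By Step 2, these are exactly the interior points of cells, so $\varphi$ preserves them.

A chamber $C$ at an inner point is the intersection of two cell germs: in each branch coordinate, prolong its arc in two different ways. So $\varphi(C)$ is a finite union of chambers and lower-dimensional faces. The faces are nowhere dense in $\varphi(C)$, which is therefore a union of chambers. The same holds for $\varphi^{-1}$. It follows that $\varphi$ maps the chambers at $p$ bijectively to the chambers at $\varphi(p)$.

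Join two chambers by an edge if they meet in dimension $n-1$. The *type* of the edge is the one coordinate in which they differ. Two edges with a common vertex have the same type exactly when they lie in a triangle. Opposite edges of an induced four-cycle have the same type. Any two edges of one type are linked by a chain of these two relations. Since $\varphi$ induces a graph isomorphism, it sends all edges of one type to edges of one type.

*Step 4: walls.* Consider a wall, say $W=\{p_1=v\}$. A *plate* is a product of $\{v\}$ with $n-1$ open arcs, that is, arcs with their endpoints removed. Each point of a plate is inner. The germ of the plate there is a finite union of intersections of chambers joined by an edge of type 1. By Step 3, $\varphi$ maps this germ into a single wall.

That wall is unique, because the intersection of two distinct walls contains no $(n-1)$-ball. It is therefore locally constant along the plate, and so constant. Given two open arcs in a tree, some third open arc overlaps both in open arcs. Hence all plates of $W$ are mapped into one wall $W'$.

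The union of the plates is dense in $W$, so $\varphi(W)\subset W'$. Likewise $\varphi^{-1}(W')$ lies in a wall. That wall contains $W$ and so equals $W$. ∎

Now let $(h',h''):X\to Y'\times Y''$ be a homeomorphism onto any product. Define the *recombination* $p*q$ as the point with
$$h'(p*q)=h'(p),\qquad h''(p*q)=h''(q). \tag{2}$$

**Lemma 2.** *Let all $X_m$ be curves. For each $m$, either $\lambda_m((p*q)_m)=\lambda_m(p_m)$ for all $p,q$, or $\lambda_m((p*q)_m)=\lambda_m(q_m)$ for all $p,q$.*

*Proof.* If $B_m$ is empty, the label is constant. Assume that it is not empty.

The map $\sigma(p,q)=(p*q,\ q*p)$ is a continuous involution of $X\times X$ that fixes the diagonal pointwise. Whatever $Y'$ and $Y''$ are, it is a homeomorphism of a product of $2M$ curves.

By its definition, the construction in (F3) commutes with finite products and turns homeomorphisms into homeomorphisms. Take the base point on the diagonal. Then $\sigma$ induces a homeomorphism $\tilde\sigma$ of $\tilde X\times\tilde X$, a product of $2M$ trees, and $\tilde\sigma$ fixes the diagonal pointwise.

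Let $\tilde v$ be a branch point of $\tilde X_m$. By Lemma 1, the preimage under $\tilde\sigma$ of the wall $\{\tilde p_m=\tilde v\}$ is a wall. It meets the diagonal in the same set, so it is either $\{\tilde p_m=\tilde v\}$ or $\{\tilde q_m=\tilde v\}$. The preimages for different $\tilde v$ are disjoint, so the same alternative holds for all $\tilde v$. By symmetry, assume it is the first.

Every lift of a branch point of $X_m$ is a branch point of $\tilde X_m$, because the three arcs lift. Projecting to $X$ and using continuity, we obtain
$$p_m\in B_m\ \Longrightarrow\ (p*q)_m=p_m\quad\text{for all }q. \tag{3}$$

Now let $p_m\notin B_m$. Since $p=(p*q)*p$, (3) shows that $(p*q)_m\notin B_m$ for every $q$. As $q$ ranges over the connected set $X$, this point stays in one component of $X_m\setminus B_m$. Taking $q=p$ shows that it is the component of $p_m$. ∎

*Proof of Theorem 1.* For (ii), apply Lemma 2 to the split of the outputs into $\mathbf e_k$ and the rest. The label is either a function of $\mathbf e_k$ alone, or does not depend on $\mathbf e_k$. If the latter holds for every $k$, the label is constant on $Y_1\times\dots\times Y_N$. This proves (ii).

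*Sufficiency in (i).* By the same reasoning, it suffices to consider two independent outputs $\mathbf e'=h'(\mathbf s)$ and $\mathbf e''=h''(\mathbf s)$, and to show that each source is a function of one of them.

Number the sources so that $X_2,\dots,X_M$ have no free arc. Their labels are the sources themselves. By Lemma 2 they form two groups, possibly empty: $\mathbf u$, a function of $\mathbf e'$, and $\mathbf w$, a function of $\mathbf e''$. It remains to treat $\mathbf s_1$.

Write points of $X$ as $(a,u,w)$ with $a\in X_1$. Let $Y'_u\subset Y'$ be the set where $\mathbf u=u$, and define $Y''_w$ likewise. Then $h$ maps $X_1\times\{u\}\times\{w\}$ homeomorphically onto $Y'_u\times Y''_w$. Both factors are locally connected continua. If both had more than one point, $X_1$ would contain a product of two arcs, which is impossible for a curve.

This holds for all pairs $(u,w)$. So either all $Y'_u$ or all $Y''_w$ are points. By symmetry assume the latter. Then $\mathbf e''$ is an injective function of $\mathbf w$, and each map
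$$h'(\cdot,u,w):X_1\to Y'_u$$
is a homeomorphism.

The image of $\mu_1$ under this map is the conditional law of $\mathbf e'$ given $(\mathbf u,\mathbf w)=(u,w)$. The pair $(\mathbf e',\mathbf u)$ is independent of $\mathbf w$, so this law does not depend on $w$. That holds first almost everywhere, and then everywhere by weak continuity. Fixing $u$ and $w_0$, we get homeomorphisms
$$\psi_w=h'(\cdot,u,w_0)^{-1}\circ h'(\cdot,u,w)$$
of $X_1$ that preserve $\mu_1$. They depend continuously on $w$, and $\psi_{w_0}$ is the identity.

For every $b\in X_1$, the point $\psi_w(a)$ is the first coordinate of $(a,u,w)*(b,u,w_0)$. Taking $b=a$, Lemma 2 shows that $\psi_w$ preserves labels. It therefore fixes $B_1$ pointwise and maps each component $J$ of $X_1\setminus B_1$ onto itself.

A component that is a circle would be open and closed in $X_1$, hence all of $X_1$, which is excluded. So $J$ is an interval. Since $w$ ranges over a connected set, $\psi_w$ is increasing on $J$. An increasing homeomorphism of an interval that preserves a finite measure of full support is the identity. Hence $h'$ does not depend on $w$, and $\mathbf s_1$ is a function of $\mathbf e'$.

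*Necessity in (i).* In a Euclidean ball of dimension at least two and radius $r$, let $R_\theta$ rotate the point $z$ in a fixed coordinate plane by the angle $\theta(r-|z|)$. This twist preserves volume and fixes the boundary, so it extends by the identity.

- If $X_1$ is solid, choose a cube in its interior whose boundary is $\mu_1$-null. By (F4), twists give a continuous family $R_\theta$ of $\mu_1$-preserving homeomorphisms of $X_1$.
- If $X_1$ is a circle, parametrize it by its measure and let $R_\theta$ be the rotations.

In both cases take a nonconstant continuous $\theta:X_2\to[0,\tfrac12]$, and replace $\mathbf s_1$ by $R_{\theta(\mathbf s_2)}(\mathbf s_1)$.

If $X_1$ and $X_2$ both contain free arcs, parametrize these arcs by their measures. Their product is an open rectangle in $X_1\times X_2$ that carries Lebesgue measure. Apply a twist to a disc inside it.

Each construction is a homeomorphism of $X$ that preserves the law of $\mathbf s$. It has $M$ independent outputs, the first of which depends on two sources. So it does not separate. ∎

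In the post nonlinear setting of [10], the remaining homeomorphisms are affine.

**Corollary 1.** *Let $\mathbf s$ be separable. Let $\mathbf e=\mathbf W\mathbf H(\mathbf A\mathbf s)$, where $\mathbf A,\mathbf W$ are invertible and $\mathbf H$ is coordinate-wise, continuous and injective. Suppose that each coordinate of $\mathbf A\mathbf s$ receives a nonconstant contribution from at least two sources. If $\mathbf e$ consists of $M$ independent nonconstant components, then $\mathbf H$ is affine on $\mathbf AX$, and each component is an injective affine function of one source.*

*Proof.* Write the $i$th coordinate of $\mathbf A\mathbf s$ as $\sum_mt_m$, where $t_m$ is the contribution of $\mathbf s_m$. Each $t_m$ ranges over an interval. By separability, $\mathbf W^{-1}\mathbf e$ is a sum of functions of single sources. So $H_i(\sum_mt_m)$ is a sum of functions of the single variables $t_m$.

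Varying two of them gives
$$H_i(t+a+b)-H_i(t+a)-H_i(t+b)+H_i(t)=0$$
for every interior point $t$ of the range and all small $a,b$. By continuity $H_i$ is locally affine, hence affine on the range. ∎

### 3.2 Sources with Holes in Any Dimension

Call $X_m$ *$(\varepsilon,\eta)$-perforated* if the closed $\varepsilon$-ball around each point of $X_m$ contains

- a closed set $\Omega$ at distance greater than $\eta$ from $X_m$, and
- the image of a continuous map $\gamma:S^j\to X_m$, with $j\ge1$, whose class in $H_j(\mathbb R^{d_m}\setminus\Omega;\mathbb Q)$ is nonzero.

In the plane, think of a small loop in $X_m$ that winds around a point of a hole. We say *by loops* if $j=1$ throughout. We call $X_m$ *perforated* if it is $(\varepsilon,0)$-perforated for every $\varepsilon>0$.

The next theorem allows an approximate encoder $h$ and decoder $F$, neither of which need be injective. Both are written in source coordinates. A demixing satisfies its hypothesis (4) with $F=h^{-1}$ and $\eta=0$.

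**Theorem 2 (Stable Extraction).** *Let all supports be compact and connected, and let $X_m$ be $(\varepsilon,\eta)$-perforated. Let $h=(h_1,\dots,h_N)$ be continuous on $X$. Let $F:\prod_kh_k(X)\to\mathbb R^D$ be continuous, with*
$$\|F(h(p))-p\|\le\eta,\qquad \operatorname{dist}(F(y),X)\le\eta\quad\text{for all }p,y. \tag{4}$$
*Suppose that $R(p^1,\dots,p^N)=F(h_1(p^1),\dots,h_N(p^N))$ changes by at most $\omega$ when one argument moves by at most $\varepsilon$. Then there are an index $k$ and a continuous function $\phi$ with*
$$|\phi(h_k(p))-p_m|\le4(\varepsilon+\omega)\quad\text{for all }p\in X.$$

*Proof.* Fix $p\in X$, and take $\Omega$ and $\gamma$ for the point $p_m$. Let $\gamma_p$ be the sphere in $X$ obtained by letting the $m$th coordinate of $p$ run through $\gamma$. By (4), the $m$th block $R_m$ takes values in $U=\mathbb R^{d_m}\setminus\Omega$.

Insert $\gamma_p$ in the $k$th argument of $R_m$, and arbitrary points of $X$ in the others. The resulting class $\alpha_k\in H_j(U;\mathbb Q)$ is locally constant in those points. Since $X$ is connected, it does not depend on them.

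The diagonal of $(S^j)^N$ is homologous to the sum of the $N$ coordinate spheres. Also, $R_m(\gamma_p,\dots,\gamma_p)$ is within $\eta$ of $\gamma$, so the straight-line homotopy between them avoids $\Omega$. Therefore
$$\alpha_1+\dots+\alpha_N=[\gamma]\ne0.$$
Choose $k(p)$ with $\alpha_{k(p)}\ne0$.

If $p^{k(p)}=p$, this class is represented inside the $\omega$-ball around $R_m(p^1,\dots,p^N)$. That ball must meet $\Omega$. Hence
$$|R_m(p^1,\dots,p^N)-p_m|\le\varepsilon+\omega\quad\text{whenever }p^{k(p)}=p. \tag{5}$$

If $k(p)$ is the same index $k$ for all $p$, let $\phi$ be $F_m$ with all arguments but the $k$th frozen.

Otherwise, any two points with $k(p)\ne k(q)$ can be inserted in (5) together, which gives $|p_m-q_m|\le2(\varepsilon+\omega)$. Two points with the same index are both this close to a point with a different index. So $X_m$ has diameter at most $4(\varepsilon+\omega)$, and a constant $\phi$ suffices. ∎

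**Corollary 2.** *(i) In model (1), a source with perforated support is a function of a single output of every demixing. If all supports are perforated, $\mathbf s$ is separable.*

*(ii) For $d\ge2$, the bounded densities with compact, connected, perforated support are $L^1$-dense among all probability densities on $\mathbb R^d$.*

*Proof.* (i) Apply Theorem 2 with $\eta=0$ along a sequence $\varepsilon\to0$. By uniform continuity $\omega\to0$, and some index $k$ occurs infinitely often. For this index, $h_k(p)=h_k(q)$ implies $p_m=q_m$.

(ii) First approximate the given density by one that is supported on a closed ball $Q$, and is bounded above and away from zero there. Fix $\delta>0$ and a dense sequence $a_1,a_2,\dots$ in the interior of $Q$.

At step $i$, unless $a_i$ lies in a ball already chosen, choose a closed ball $Q_i$ centred at $a_i$. Take it so small that:

- the concentric ball of twice its radius lies in the interior of $Q$ and misses the earlier balls;
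- its volume is at most $2^{-i}\delta$, and at most $2^{-i}$ times the volume of each earlier ball.

Let $Z$ be $Q$ with the interiors of all $Q_i$ removed. Since $d\ge2$, it is a decreasing intersection of compact connected sets, and so is compact and connected.

Every open ball $V$ centred at a point of $Z$ meets infinitely many $Q_i$. Otherwise, as their union is dense, finitely many of them would cover the connected set $V\cap\operatorname{int}Q$. A single one would then cover it, and the centre of $V$ would have been removed.

The radii tend to zero, so every neighbourhood of a point of $Z$ contains some doubled ball. The sphere $\partial Q_i$ and its centre show that $Z$ is perforated. By the volume conditions, the doubled ball meets $Z$ in positive measure. So the density restricted to $Z$ and renormalized has support exactly $Z$. Its $L^1$ distance from the previous density tends to zero with $\delta$. ∎

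## 4 Algorithm

Loops can be detected in a finite sample by linear algebra. This gives a separation method that does not search over nonlinear maps.

**Theorem 3 (Separation from a Finite Sample).** *Let $K\ge1$, $\kappa=3K$ and $0<\varepsilon\le\kappa^{-36}$. Assume that:*

1. *each $X_m$ is compact, connected, and $(Kr,r)$-perforated by loops for all $0<r\le1/K$;*
2. *$\|p-q\|/K\le|\mathbf f(p)-\mathbf f(q)|\le K\|p-q\|$ on $X$;*
3. *the points $\mathbf s(1),\dots,\mathbf s(T)\in X$ are $\varepsilon$-dense in $X$, and $|\mathbf x(t)-\mathbf f(\mathbf s(t))|\le\varepsilon$.*

*Given $K$, $\varepsilon$ and the observations, the algorithm below uses a number of operations polynomial in $T$ and $D_x$. It returns $M$, and estimates that satisfy, after a permutation of the index $m$,*
$$|\hat{\mathbf s}_m(t)-\phi_m(\mathbf s_m(t))|\le\kappa^{33}\varepsilon\quad\text{for all }m,t.$$
*Here $\phi_m$ is the $K$-bi-Lipschitz map obtained from $\mathbf f$ by freezing the other sources at their values at time 1.*

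We identify samples with their time indices. Let $Z(t;a,b)$ be the space of rational 1-cycles in the following graph: its vertices are the samples within observed distance $b$ of $t$, and its edges are the pairs at observed distance at most $a$. Let $\mathcal B(a)$ be the span of the boundaries of all sample triangles whose sides have observed length at most $a$. Write $t\in I_\rho(u,w)$ if
$$Z(t;\kappa^2\rho,\kappa^8\rho)\subset Z(u;\kappa^5\rho,\kappa^{11}\rho)+Z(w;\kappa^5\rho,\kappa^{11}\rho)+\mathcal B(\kappa^5\rho). \tag{6}$$
In words, every small loop near $t$ is homologous to a sum of small loops near $u$ and $w$. Put $\rho_0=\kappa^{17}\varepsilon$.

1. **Find pairs that differ in one source.** Call $(a,b)$ *axial* if its observed distance exceeds $\kappa^{33}\varepsilon$, and every $t\in I_\varepsilon(a,b)$ is within observed distance $\kappa^{15}\varepsilon$ of $a$ or $b$.
2. **Compare samples in that source.** For an axial pair, write $u\sim_{ab}w$ if the four sets $I_{2\rho_0}(u,a)$, $I_{2\rho_0}(u,b)$, $I_{2\rho_0}(w,a)$, $I_{2\rho_0}(w,b)$ have a common element.
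3. **Count the sources.** Go through the axial pairs. Keep $(a',b')$ if $a'\sim_{ab}b'$ for every pair $(a,b)$ kept earlier. Return the number of pairs kept as $M$, and call their relations $\sim_1,\dots,\sim_M$.
4. **Estimate.** Set $\hat{\mathbf s}_m(t)=\mathbf x(u)$ for any $u$ with $u\sim_mt$ and $u\sim_j1$ for all $j\ne m$.

*Proof of Theorem 3.* There are $O(T^3)$ tests (6). Each compares ranks of integer matrices of polynomial size, which gives the running time.

We repeatedly use one consequence of assumptions 2 and 3. For $r\ge\varepsilon$, if either the observed distance or the source distance of two samples is at most $r$, then the other is at most $\kappa r$.

Let
$$\Delta(t;u,w)=\max_m\min\{|\mathbf s_m(t)-\mathbf s_m(u)|,\ |\mathbf s_m(t)-\mathbf s_m(w)|\}.$$
We claim that, for $\varepsilon\le\rho\le2\rho_0$,
$$\Delta(t;u,w)\le\rho\ \Longrightarrow\ t\in I_\rho(u,w)\ \Longrightarrow\ \Delta(t;u,w)\le\kappa^{13}\rho. \tag{7}$$

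*First implication.* Write points of $X$ as $(y,z)$, where $y$ collects the sources in which $t$ is within $\rho$ of $u$. In the remaining sources $z$, it is within $\rho$ of $w$.

The left side of (6) is spanned by closed walks. Take one, with source values $(y_i,z_i)$ for $0\le i\le l$. Its steps have length at most $\kappa^3\rho$, and it stays within $\kappa^9\rho$ of $\mathbf s(t)$.

The triangular grid $(y_i,z_j)$, $0\le j\le i\le l$, lies in $X$. It gives a homology from the walk to the sum of the loops $(y_i,z_0)_i$ and $(y_0,z_j)_j$. By connectedness, we can move $z_0$ to its value at $u$, and $y_0$ to its value at $w$, in steps of length at most $\varepsilon$. The two loops sweep out cylindrical grids in $X$. They end within $\kappa^9\rho+\rho$ of $\mathbf s(u)$ and $\mathbf s(w)$, respectively.

Triangulate the three grids. Replace each vertex by a sample within source distance $\varepsilon$, keeping the original samples on the original walk. All triangles then have source diameter at most $\kappa^4\rho$, hence observed sides at most $\kappa^5\rho$. The final loops lie within observed distance $\kappa^{11}\rho$ of $u$ and $w$. This proves (6).

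*Second implication.* Fix $m$ and put $r=\kappa^6\rho\le1/K$. Take $\Omega$ and the loop $\gamma$ given by assumption 1 at the point $\mathbf s_m(t)$.

Send each edge of observed length at most $\kappa^5\rho$ to the segment between the $m$th sources of its endpoints. These segments, and the triangles they span, lie within $r$ of $X_m$, so they avoid $\Omega$. This defines a linear map from cycles to $H_1(\mathbb R^{d_m}\setminus\Omega;\mathbb Q)$ that vanishes on $\mathcal B(\kappa^5\rho)$.

Let the $m$th coordinate of $\mathbf s(t)$ run through $\gamma$. Cut this loop into pieces of diameter at most $\varepsilon$, and replace the cut points by samples within source distance $\varepsilon$. The resulting walk has source steps at most $3\varepsilon\le\kappa\rho$, and stays within $Kr+\varepsilon\le\kappa^7\rho$ of $\mathbf s(t)$. So it belongs to the left side of (6), and its image is $[\gamma]\ne0$.

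By (6), some cycle near $u$ or near $w$ has nonzero image. Hence the ball of radius $\kappa^{12}\rho$ around $\mathbf s_m(u)$ or $\mathbf s_m(w)$ meets $\Omega$. Since $\Omega$ lies within $Kr$ of $\mathbf s_m(t)$, (7) follows.

*Step 1.* Let $(a,b)$ be axial, and suppose that two sources $m\ne j$ each differ by more than $\rho_0$. Take a sample within $\varepsilon$ of the point that agrees with $\mathbf s(b)$ in source $m$ and with $\mathbf s(a)$ elsewhere. It lies in $I_\varepsilon(a,b)$ by (7). Its source distance from both $a$ and $b$ exceeds $\kappa^{16}\varepsilon$, contradicting axiality.

So one source differs by more than $\kappa^{32}\varepsilon$, and all others differ by at most $\rho_0$. Call that source the *type* of the pair.

Every type occurs. Indeed, $\operatorname{diam}X_m>1/K$ by assumption 1, because the convex hull of $\gamma$ must meet $\Omega$. So there are samples $a,b$ that differ by more than $1/K-2\varepsilon>\kappa^{34}\varepsilon$ in source $m$, and by at most $2\varepsilon$ elsewhere. By (7), each element of $I_\varepsilon(a,b)$ is within source distance $\kappa^{14}\varepsilon$ of $a$ or $b$. The pair is therefore axial.

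*Step 2.* For a pair of type $m$ we have
$$|\mathbf s_m(u)-\mathbf s_m(w)|\le\rho_0\ \Longrightarrow\ u\sim_{ab}w\ \Longrightarrow\ |\mathbf s_m(u)-\mathbf s_m(w)|\le4\kappa^{30}\varepsilon. \tag{8}$$
For the first implication, use a sample near the point that agrees with $\mathbf s(u)$ in source $m$ and with $\mathbf s(a)$ elsewhere.

For the second, let $t$ be a common element. The point $\mathbf s_m(t)$ cannot be within $2\kappa^{30}\varepsilon$ of both $\mathbf s_m(a)$ and $\mathbf s_m(b)$. By (7), it is then within that distance of both $\mathbf s_m(u)$ and $\mathbf s_m(w)$.

*Steps 3 and 4.* By (8), an axial pair satisfies $a'\sim_{ab}b'$ exactly when its type differs from that of $(a,b)$. So one pair of each type is kept.

Let $p$ agree with $\mathbf s(t)$ in source $m$ and with $\mathbf s(1)$ elsewhere. By (8), a sample within $\varepsilon$ of $p$ is admissible in Step 4. Every admissible $u$ satisfies $\|\mathbf s(u)-p\|\le4\kappa^{30}\varepsilon$. Therefore $|\mathbf x(u)-\mathbf f(p)|\le\kappa^{33}\varepsilon$. ∎

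## 5 Illustrations

We apply the theorems to the kinds of sources used in [10]. No simulations are reported.

### 5.1 Letters, Wire Frames and Pictures

Letters drawn with thin strokes and wire frames contain free arcs. Two or more such non-atomic sources are therefore not separable under general mixing. By Theorem 1(ii), a single output still determines at which junction, or on which stroke between junctions, each source lies.

A picture used as a density has solid support, so exact separation fails for it too. Theorem 2 bounds the damage when the picture has holes. For example, take a $C^\infty$ density supported on a square with finitely many small discs removed, so that the support is $(\varepsilon,0)$-perforated. If $\mathbf g\circ\mathbf f$ is $K$-bi-Lipschitz, some output determines this source to within $4(1+K^2)\varepsilon$, however small the discs are.

### 5.2 Self-Similar Sources

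A connected attractor of finitely many contractions is locally connected [27]. So Theorem 1 decides separability for all non-atomic planar IFS sources with connected attractors.

The Sierpiński gasket, the Sierpiński carpet and the Vicsek cross are curves without free arcs. Any collection of non-atomic sources on them is separable. The Vicsek cross has no loops, so it is covered by Theorem 1 but not by Corollary 2. Adding one Koch curve, which is an arc, preserves separability. Adding two Koch curves, or one closed snowflake curve, destroys it.

### 5.3 Error as a Function of the Sample Size

The gasket and the carpet satisfy assumption 1 of Theorem 3 for a suitable $K$. That theorem does not require i.i.d. samples.

Suppose that each source is an IFS orbit started on its attractor. The maps have contraction ratios at most $r<1$, and are drawn independently with probabilities at least $\pi>0$. There are at most $\pi^{-Mk}$ joint words of length $k$, and each fills a given block of $k$ time steps with probability at least $\pi^{Mk}$. Once all words have occurred, the orbit is $r^k\operatorname{diam}X$-dense.

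Take $k=\lfloor\log T/(2M\log(1/\pi))\rfloor$. The probability that some word is missed is at most $\sqrt T\exp(-\lfloor T/k\rfloor/\sqrt T)$. So for noiseless bi-Lipschitz mixtures of such sources, with probability tending to one, Theorem 3 applies with an error of
$$O(T^{-c}),\qquad c=\frac{\log(1/r)}{2M\log(1/\pi)}.$$
This bound has the power-law form that [10] observed empirically for a different algorithm on post nonlinear mixtures.

## 6 Conclusions

For multidimensional sources, the shape of the support can replace every assumption on the mixing beyond continuity and injectivity. Among non-atomic sources with compact, connected, locally connected supports that are planar or one-dimensional, there are exactly three obstructions: a disc, a support that is a circle, and free arcs in two sources. Small holes give stable extraction in every dimension $d\ge2$. Loops around holes at all small scales give a polynomial-time algorithm for bi-Lipschitz mixing.

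The classification leaves open disconnected supports, supports that are not locally connected, and higher-dimensional supports with neither interior nor holes. The algorithm has large constants. It also needs a sample that is dense in the joint support, so the required sample size grows exponentially with the number of sources.

## References

1. Cardoso, J.-F.: Multidimensional independent component analysis. In: Proc. of ICASSP (1998) 1941–1944
2. Hyvärinen, A., Pajunen, P.: Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* **12** (1999) 429–439
3. Taleb, A., Jutten, C.: Source separation in post-nonlinear mixtures. *IEEE Trans. Signal Processing* **47** (1999) 2807–2820
4. Achard, S., Jutten, C.: Identifiability of post nonlinear mixtures. *IEEE Signal Processing Letters* **12** (2005) 423–426
5. Buchholz, S., Besserve, M., Schölkopf, B.: Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406 (2022)
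6. Kivva, B., Rajendran, G., Ravikumar, P., Aragam, B.: Identifiability of deep generative models without auxiliary information. arXiv:2206.10044 (2022)
7. Manring, I., Huang, K.: Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926 (2026)
8. Hyvärinen, A., Sasaki, H., Turner, R.: Nonlinear ICA using auxiliary variables and generalized contrastive learning. In: Proc. of AISTATS (2019)
9. Gresele, L., Rubenstein, P.K., Mehrjou, A., Locatello, F., Schölkopf, B.: The incomplete Rosetta Stone problem: identifiability results for multi-view nonlinear ICA. arXiv:1905.06642 (2019)
10. Szabó, Z., Póczos, B., Szirtes, G., Lőrincz, A.: Post nonlinear independent subspace analysis. In: Proc. of ICANN, LNCS 4668 (2007) 677–686
11. Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S., Vincent, P.: On the identifiability of quantized factors. In: Proc. of CLeaR (2024)
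12. Roth, K., Ibrahim, M., Akata, Z., Vincent, P., Bouchacourt, D.: Disentanglement of correlated factors via Hausdorff factorized support. In: Proc. of ICLR (2023)
13. Borsuk, K.: Sur la décomposition des polyèdres en produits cartésiens. *Fund. Math.* **31** (1938)
14. Patkowska, H.: On the uniqueness of the decomposition of finite-dimensional ANR-s into Cartesian products of at most 1-dimensional spaces. *Fund. Math.* **58** (1966)
15. Cauty, R.: Sur les homéomorphismes de certains produits de courbes. *Bull. Acad. Polon. Sci.* **27** (1979)
16. Kuperberg, K., Kuperberg, W., Transue, W.R.R.: On the 2-homogeneity of Cartesian products. *Fund. Math.* **110** (1980)
17. Kennedy Phelps, J.: Homeomorphisms of products of universal curves. *Houston J. Math.* **6** (1980)
18. Kleiner, B., Leeb, B.: Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings. *Publ. Math. IHÉS* **86** (1997) 115–197
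19. Kapovich, M., Kleiner, B., Leeb, B.: Quasi-isometries and the de Rham decomposition. *Topology* **37** (1998) 1193–1211
20. Chang, C.C., Jónsson, B., Tarski, A.: Refinement properties for relational structures. *Fund. Math.* **55** (1964) 249–281
21. Eckmann, B.: Räume mit Mittelbildungen. *Comment. Math. Helv.* **28** (1954) 329–340
22. Chazal, F., Oudot, S.: Towards persistence-based reconstruction in Euclidean spaces. In: Proc. of SoCG (2008)
23. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press (1941)
24. Nadler, S.B.: Continuum Theory: An Introduction. Marcel Dekker (1992)
25. Fischer, H., Zastrow, A.: Generalized universal covering spaces and the shape group. *Fund. Math.* **197** (2007) 167–196
26. Oxtoby, J.C., Ulam, S.M.: Measure-preserving homeomorphisms and metrical transitivity. *Ann. of Math.* **42** (1941) 874–920
27. Hata, M.: On the structure of self-similar sets. *Japan J. Appl. Math.* **2** (1985) 381–414
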